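# Score-Free Regret Bounds for Bayesian Model Averaging from Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regret of Bayesian model averaging on individual sequences. For an arbitrary prior, the Laplace bound is a Gaussian integral whose center is displaced by the score, which the data can make arbitrarily large. We show that one explicit change to the prior removes the score: draw two points and extrapolate along the line through them by a heavy-tailed amount. The change costs at most $\log 2$ on any sequence, and requires no knowledge of the likelihood, the covariates or the horizon. The resulting bound depends only on the prior mass near the point of comparison, and needs no global bound on the Hessian. It is optimal up to universal constants: every regret guarantee attainable by any forecaster in the Gaussian location model is matched by this bound for some prior. We give applications to Gaussian process regression and generalized linear models.

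## 1. Bayesian Model Averaging

Suppose that each evening we announce a density $p_t$ for the next day's electricity demand, and pay $-\log p_t(y_t)$ when the demand $y_t$ is revealed. If nothing is assumed about the sequence $y^n=(y_1,\dots,y_n)$, no strategy can promise a small total loss. We can still ask for small *regret*, which is the excess of our loss over that of a reference forecaster selected in hindsight.

Bayesian model averaging (BMA) takes a family of forecasters $p(\cdot\mid\theta)$, $\theta\in\Theta$, and a prior $\pi$, and announces the posterior predictive density. Write $\ell(\theta)=\log p(y^n\mid\theta)$. The predictive densities multiply to the marginal likelihood, so the regret against $\theta_0$ is

$$r(\pi,\theta_0)=\ell(\theta_0)-\log \mathbb E_{\theta\sim\pi}e^{\ell(\theta)}.\tag{1}$$

The point $\theta_0$ may depend on the whole sequence.

## 2. Overview

We start from Theorem 1 of *On Sequential Regret Bounds for Bayesian Model Averaging* (Anonymous), which we call SRB. Let $\Theta\subset\mathbf R^d$ be open and convex, and let $-\nabla^2\ell\preceq J$ with $J\succ0$. Put $s=\nabla\ell(\theta_0)$ and $\|v\|_J^2=v^TJv$. That theorem is equivalent to

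$$r(\pi,\theta_0)\le-\log\mathbb E_\pi\exp\Big(s^T(\theta-\theta_0)-\tfrac12\|\theta-\theta_0\|_J^2\Big).\tag{2}$$

SRB names two obstacles to using (2): the score $s$ and the integral. Since (2) is an equality for quadratic $\ell$ with Hessian $-J$, no sharper analysis of the same prior from the same information is possible. We therefore modify the prior.

Let $\theta,\theta'\sim\pi$ and $N$ be independent, with $\mathbb P(N=j)=2^{-j}$ for $j\ge1$. The *extrapolated prior* $\tilde\pi$ is the law of

$$\tilde\theta=\theta+(2^N-2)(\theta-\theta'),\tag{3}$$

where we use $\theta$ instead if this point lies outside $\Theta$. For $\Theta=\mathbf R^d$, our main result is

$$r(\tilde\pi,\theta_0)\le3\sum_{j\ge2}2^{-j}F(2^j),\qquad F(u)=-\log\mathbb E_\pi e^{-u^2\|\theta-\theta_0\|_J^2/2}.\tag{4}$$

These are integrals against the original prior, and all are centered at $\theta_0$. Moreover $\tilde\pi\ge\pi/2$, so (2) is retained up to $\log2$.

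Section 3 proves (4) under a weaker hypothesis than that of SRB, and replaces the integrals by masses of balls. Section 4 proves optimality. Sections 5 and 6 give applications. They include a problem in which (2) is at least of order $\sqrt n$ for every prior on the comparison class, while (4) is $O(n^{1/3})$.

Earlier score-free bounds for BMA need prior mass on all sides of $\theta_0$. They use a variational distribution with mean $\theta_0$ (Kakade & Ng, 2004; Seeger et al., 2008; Huggins & Tenenbaum, 2015; Lemma 5 of SRB), or a uniform prior on an enlarged set (Wu et al., 2022). Takeuchi & Barron (2024) modify Jeffreys mixtures to obtain asymptotically minimax regret in smooth parametric families.

The sum in (4) is a chaining functional. Chaining bounds on minimax regret are due to Opper & Haussler (1999), Cesa-Bianchi & Lugosi (2001) and, for squared loss, Rakhlin & Sridharan (2014). Gaillard & Gerchinovitz (2015) give a non-Bayesian chaining algorithm based on supremum-norm nets and bounded outcomes. Audibert & Bousquet (2007) combine priors with chaining for i.i.d. data. The closest result is that of Mourtada (2023), who determines up to constants the minimax regret for any set of Gaussian means. There the optimal forecaster is built for a given set, likelihood and $J$. In (4), a single Bayesian mixture works for every $\theta_0$, $\ell$ and $J$. This matters in regression, where $J$ depends on covariates not yet seen. We know of no earlier bound with these properties for arbitrary priors.

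## 3. General Regret Bounds

Let $\Theta\subset\mathbf R^d$ and $\ell:\Theta\to\mathbf R$ be Borel. A *modulus* is an even, convex, Borel function $\omega:\mathbf R^d\to[0,\infty]$ with $\omega(0)=0$. We assume that, for some $s\in\mathbf R^d$ and every $v$ with $\omega(v)<\infty$,

$$\theta_0+v\in\Theta\quad\text{and}\quad\ell(\theta_0+v)\ge\ell(\theta_0)+s^Tv-\omega(v).\tag{5}$$

For $u\ge 0$, define

$$F(u)=-\log\mathbb E_\pi\exp\Big(-\tfrac49\,\omega\big(\tfrac32u(\theta-\theta_0)\big)\Big),\qquad S=\sup_v\Big\{\tfrac13s^Tv-\tfrac19\omega(v)\Big\}.$$

The function $F$ is nonnegative and nondecreasing.

Under the hypotheses of SRB, Taylor's theorem gives (5) with $\omega(v)=\frac12\|v\|_J^2$ when both $\theta_0\pm v\in\Theta$, and $\omega(v)=\infty$ otherwise. Then $S\le\frac12s^TJ^{-1}s<\infty$. We speak of the *quadratic case* when $\omega=\frac12\|\cdot\|_J^2$ on all of $\mathbf R^d$. In that case $F$ is the function in (4).

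**Theorem 1.** *Let $\pi$ be any probability distribution on $\Theta$. Then*

$$r(\tilde\pi,\theta_0)\le r(\pi,\theta_0)+\log2.\tag{6}$$

*If (5) holds and $S<\infty$, then*

$$r(\tilde\pi,\theta_0)\le\Gamma:=3\sum_{j\ge2}2^{-j}F(2^j),\tag{7}$$

*and, for every integer $k\ge2$,*

$$r(\tilde\pi,\theta_0)\le\log2+F(2^k)+3\sum_{j>k}2^{-j}F(2^j),\tag{8}$$

$$r(\tilde\pi,\theta_0)\le\log2+6\sum_{j=2}^{k}2^{-j}F(2^j)+2^{2-k}S.\tag{9}$$

Bound (8) has leading coefficient one, and is useful when $F$ grows slowly. Bound (9) is useful when the series diverges. In the quadratic case we can also dispense with the Gaussian integrals.

**Corollary 2.** *In the quadratic case, let $H(\rho)=-\log\pi\{\theta:\|\theta-\theta_0\|_J\le\rho\}$. For every $h\ge0$,*

$$r(\tilde\pi,\theta_0)\le\Gamma\le\tfrac32h+17\int_0^\infty\sqrt{(H(\rho)-h)_+}\,d\rho.$$

### 3.1. Proofs

Put $U=\theta-\theta_0$, $U'=\theta'-\theta_0$ and $w_j=2^j-1$. Define

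$$a_j=\mathbb E\exp\Big(w_js^TU-\tfrac13\omega(3w_jU)\Big),\qquad b_j=\mathbb E\exp\Big(-2w_js^TU-\tfrac23\omega(3w_jU)\Big),$$

$$V_j=w_jU-2w_{j-1}U',\qquad Z_j=\mathbb E\exp\big(s^TV_j-\omega(V_j)\big).$$

Note that $b_0=1$ and $V_1=U$. By the definition of $S$ and the evenness of $\omega$,

$$|s^Tv|\le3S+\tfrac13\omega(v)\quad\text{for all }v.\tag{10}$$

Hence all these expectations are finite. The score enters $a_j$ and $b_j$ with opposite signs, and the next lemma uses this to cancel it.

**Lemma 3.** *For every $j\ge1$:*

1. $Z_j\ge a_jb_{j-1}$;
2. $a_j^{2/3}b_j^{1/3}\ge e^{-F(2^{j+1})}$;
3. $a_j\ge e^{-S-F(2^{j+1})}$;
4. $Z_1^\lambda b_j^{1-\lambda}\ge e^{-F(2^{j+1})}$, *where* $\lambda=w_j/(w_j+\frac12)$.

*Proof.* We have $V_j=\frac13(3w_jU)+\frac23(-3w_{j-1}U')$, so

$$\omega(V_j)\le\tfrac13\omega(3w_jU)+\tfrac23\omega(3w_{j-1}U').$$

Part 1 follows by independence. For each of the other parts we compare with

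$$\mathbb E\exp\big(-\tfrac49\omega(3w_jU)\big)=e^{-F(2w_j)}\ge e^{-F(2^{j+1})}.$$

Part 2 is Hölder's inequality with exponents $3/2$ and $3$. The coefficient of $s^TU$ becomes $\frac23w_j-\frac13\cdot2w_j=0$, and that of $-\omega(3w_jU)$ becomes $\frac29+\frac29=\frac49$.

For part 3, (10) gives $w_js^TU\ge-S-\frac19\omega(3w_jU)$, and $\frac13+\frac19=\frac49$.

In part 4 the score again cancels in Hölder's inequality, which gives

$$Z_1^\lambda b_j^{1-\lambda}\ge\mathbb E\exp\left(-\frac{w_j\omega(U)+\frac13\omega(3w_jU)}{w_j+\frac12}\right).$$

Convexity and $\omega(0)=0$ imply $w_j\omega(U)\le\frac13\omega(3w_jU)$. Since $w_j+\frac12\ge\frac32$, the fraction is at most $\frac49\omega(3w_jU)$. □

**Proof of Theorem 1.** When $N=1$ we have $\tilde\theta=\theta$. Thus $\tilde\pi\ge\pi/2$, which proves (6).

For the other bounds we may assume that the values of $F$ appearing in them are finite. Lemma 3 then makes all logarithms below finite. When $N=j$, the point in (3) is $\theta_0+V_j$, and it belongs to $\Theta$ whenever $\omega(V_j)<\infty$. So (5) gives

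$$e^{-r(\tilde\pi,\theta_0)}\ge\sum_{j\ge1}2^{-j}Z_j.\tag{11}$$

Let $0\le m<L$ be integers. We apply part 1 of the lemma, regroup, and then apply parts 2 and 3 together with $F\ge0$:

$$\begin{aligned}\sum_{j=m+1}^L2^{-j}\log Z_j&\ge2^{-m-1}\log b_m+\sum_{j=m+1}^{L-1}2^{-j}\big(\log a_j+\tfrac12\log b_j\big)+2^{-L}\log a_L\\&\ge2^{-m-1}\log b_m-3\sum_{j=m+2}^{L+1}2^{-j}F(2^j)-2^{-L}S.\end{aligned}\tag{12}$$

Put $P=1-2^{-L}$. Keep the first $L$ terms of (11), and apply Jensen's inequality with weights $2^{-j}/P$. By (12) with $m=0$,

$$r(\tilde\pi,\theta_0)\le-\log P+\frac1P\Big[3\sum_{j=2}^{L+1}2^{-j}F(2^j)+2^{-L}S\Big].$$

Letting $L\to\infty$ proves (7). Taking $L=k-1$ and using $P\ge\frac12$ proves (9).

For (8), take $m=k-1$. Set $q_1=2^{-m}w_m/P$, set $q_j=2^{-j}/P$ for $m<j\le L$, and set $q_j=0$ otherwise. These weights sum to one and satisfy $q_j/2\le2^{-j}$. Hence (11) and Jensen's inequality give $r(\tilde\pi,\theta_0)\le\log2-\sum_jq_j\log Z_j$. By part 4 of the lemma,

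$$2^{-m}\big(w_m\log Z_1+\tfrac12\log b_m\big)\ge-2^{-m}\big(w_m+\tfrac12\big)F(2^k)\ge-F(2^k).$$

Combining this with (12), we obtain

$$r(\tilde\pi,\theta_0)\le\log2+\frac1P\Big[F(2^k)+3\sum_{j=k+1}^{L+1}2^{-j}F(2^j)+2^{-L}S\Big].$$

Let $L\to\infty$. □

**Proof of Corollary 2.** Let $G=(H-h)_+$, which is nonincreasing. Restricting the integral in (4) to a ball gives $F(u)\le h+G(\rho)+u^2\rho^2/2$ for every $\rho>0$. Define

$$\rho_j=\inf\{\rho>0:2G(\rho)\le4^j\rho^2\}.$$

Letting $\rho\downarrow\rho_j$ gives $F(2^j)\le h+4^j\rho_j^2$. If $0<\rho<\rho_j$, then $2^j<\sqrt{2G(\rho)}/\rho$. Summing a geometric series,

$$\sum_{j\ge2}2^j\rho_j^2=\int_0^\infty2\rho\sum_{j\ge2}2^j\mathbf 1\{\rho<\rho_j\}\,d\rho\le4\int_0^\infty\sqrt{2G(\rho)}\,d\rho.$$

Finally, $3\sum_{j\ge2}2^{-j}=\frac32$ and $12\sqrt2<17$. □

**Discussion**

The construction has a variational explanation. Let $Q_j$ be distributions with means $\theta_0+m_j$, where $m_j\to0$. Given $N=j$, draw $\theta\sim Q_j$ and $\theta'\sim Q_{j-1}$. The contribution of the first $L$ levels to the bias of $\tilde\theta$ telescopes to $2^{-L}w_Lm_L$, which tends to zero. Extrapolation thus supplies the centering on which the method of Kakade & Ng (2004) depends. Removing bias with a randomly chosen term of a telescoping series is an idea from simulation (McLeish, 2011; Rhee & Glynn, 2015). The map (3) also has the form of the stretch move of Goodman & Weare (2010).

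Theorem 6 of SRB asserts a score-free bound for the unmodified prior, which for $J=I$ reads $r(\pi,\theta_0)\le F(1)$. That assertion is incorrect, because the tilted distribution in its proof need not have mean $\theta_0$. For example, take $\pi=\mathcal N(0,1)$, $\ell(\theta)=-\frac12(\theta-2)^2$ and $\theta_0=1$. Then $r(\pi,\theta_0)=\frac12+\frac12\log2$, whereas $F(1)=\frac14+\frac12\log2$. We show next that no forecaster can guarantee even a constant multiple of $F(1)$.

## 4. With Gaussian Likelihood

Let $\ell(\theta)=\log\mathcal N(y\mid\theta,J^{-1})$. Any strategy for predicting the coordinates of $y$ in turn, Bayesian or not, defines a density $q$ on $\mathbf R^d$. Its worst-case regret against $\theta$ is

$$\phi_q(\theta)=\sup_y\log\frac{\mathcal N(y\mid\theta,J^{-1})}{q(y)}\ge0.$$

By Shtarkov (1987), the minimax regret on a set $A$ is

$$R_J^*(A):=\inf_q\sup_{\theta\in A}\phi_q(\theta)=\log\int\sup_{\theta\in A}\mathcal N(y\mid\theta,J^{-1})\,dy.$$

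Our first result shows that the infinite sum in (7) is necessary, and that its constant 3 cannot be lowered below $2/3$.

**Theorem 4.** *Let $J=I$, and fix $b\in\mathbf R$ and $\gamma_0,\gamma_1,\ldots\ge0$. Suppose that for every $d$ and every prior $\pi$ on $\mathbf R^d$ there is a density $q$ with*

$$\phi_q(\theta_0)\le b+\sum_{j\ge0}\gamma_jF(2^j)\quad\text{for all }\theta_0.$$

*Then $\limsup_j2^j\gamma_j\ge2/3$.*

*Proof.* Call the upper limit $\alpha$. We may assume it is finite, so that $\sum_j\gamma_j<\infty$. Fix an integer $k\ge0$, and put $\rho=2^{-k}\sqrt{2\log d}$ and $A=\{\rho e_1,\dots,\rho e_d\}$. Let $\pi$ put mass $\frac12$ at the origin and spread the rest uniformly on $A$. For $\theta_0\in A$, the atoms at $0$ and $\theta_0$ give

$$F(2^j)\le\log2+\min(4^{j-k},1)\log d.$$

For a standard Gaussian vector $\xi$, Jensen's inequality gives

$$R_I^*(A)=\log\mathbb Ee^{\rho\max_i\xi_i-\rho^2/2}\ge\big(2^{1-k}-4^{-k}+o(1)\big)\log d,$$

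since $\mathbb E\max_i\xi_i\sim\sqrt{2\log d}$. Divide by $2^{-k}\log d$ and let $d\to\infty$ to get

$$2-2^{-k}\le\sum_{j\ge0}(2^j\gamma_j)\,2^{-|j-k|}.$$

Letting $k\to\infty$ gives $2\le3\alpha$. □

Our second result shows that (7) accounts for all attainable guarantees. We write $\Gamma_J(\pi,\theta_0)$ for $\Gamma$ in the quadratic case.

**Theorem 5.** *There is a universal constant $C$ such that the following hold for every $d$ and $J\succ0$.*

1. *For every density $q$ there is a prior $\pi$ with $\Gamma_J(\pi,\theta)\le C(1+\phi_q(\theta))$ for all $\theta\in\mathbf R^d$.*
2. *For every nonempty compact $A$ there is a single prior $\pi$ on $A$ with $\sup_{\theta\in A}\Gamma_{nJ}(\pi,\theta)\le C(1+R_{nJ}^*(A))$ for all integers $n\ge1$.*

By Theorem 1, BMA with $\tilde\pi$ attains these guarantees for every log-likelihood on $\mathbf R^d$ with the corresponding Hessian bound, Gaussian or not. The proof uses the following lemma. Its geometric content is due to Mourtada (2023) and Talagrand (1987), and we prove it in Appendix A.

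**Lemma 6.** *If $A$ is nonempty and closed and $R_J^*(A)<\infty$, there is a prior $\mu$ on $A$ with $\sup_{\theta\in A}\Gamma_J(\mu,\theta)\le C_0(1+R_J^*(A))$, where $C_0$ is universal.*

**Proof of Theorem 5.** In both parts we take $\pi=\sum_{k\ge1}2^{-k}\mu_k$. Since $\pi\ge2^{-k}\mu_k$,

$$\Gamma(\pi,\theta)\le\Gamma(\mu_k,\theta)+\tfrac32k\log2.$$

For part 1, the set $A_k=\{\phi_q\le k\}$ is closed and has $R_J^*(A_k)\le k$. Let $\mu_k$ be given by Lemma 6, or be arbitrary if $A_k$ is empty. If $\phi_q(\theta)<\infty$, use $k=\max(1,\lceil\phi_q(\theta)\rceil)$.

For part 2, let $I_k=\{n:R_{nJ}^*(A)\le k\}$. If $I_k$ is empty, let $\mu_k$ be any prior on $A$. If it is finite and nonempty, apply Lemma 6 at its largest element. Since $\Gamma_{nJ}$ is nondecreasing in $n$, the bound $C_0(1+k)$ then holds throughout $I_k$. If $I_k$ is infinite, inequality (13) of Appendix A, with the separation tending to infinity, shows that $|A|\le e^k$. The uniform prior on $A$ then has $\Gamma_{nJ}\le\frac32k$ for every $n$. Given $n$, use $k=\max(1,\lceil R_{nJ}^*(A)\rceil)$. □

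## 5. Gaussian Process Regression

Let $\Theta$ be the space of all real functions on $\mathcal X$, and let

$$\ell(f)=\sum_{t=1}^ng_t(f(x_t)),\qquad-g_t''\le c\ \text{ on }\mathbf R,$$

where $c>0$. Evaluation at $x_1,\dots,x_n$ is linear, so it commutes with (3). We may therefore apply the quadratic case in $\mathbf R^n$ with $J=cI$, although $\tilde\pi$ is chosen without seeing the covariates.

**Theorem 7.** *Let $\pi$ be a zero-mean Gaussian process with kernel matrix $K$ at $x_1,\dots,x_n$. Suppose that $\mathbf f=(f_0(x_t))_{t\le n}$ lies in the range of $K$. Then*

$$r(\tilde\pi,f_0)\le\tfrac92\log\det\big(I+4\sqrt{cK}\big)+6\,\mathbf f^T\big(4K+\sqrt{K/c}\big)^{+}\mathbf f,$$

*where $^+$ denotes the pseudoinverse. If the process is instead multiplied by an independent standard half-Cauchy amplitude, and no extrapolation is applied, the bound holds with $8\sqrt{cK}$ in the determinant and an added $\log18$.*

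*Proof.* Let $\lambda_i$ be the positive eigenvalues of $\sqrt{cK}$, and let $z_i$ be the corresponding coordinates of $\sqrt c\,\mathbf f$. Gaussian integration gives

$$F(u)=\frac12\sum_i\left[\log(1+u^2\lambda_i^2)+\frac{u^2z_i^2}{1+u^2\lambda_i^2}\right].$$

Since $F$ is nondecreasing, $\Gamma\le6\int_4^\infty F(u)u^{-2}du$. From $1+u^2\lambda^2\ge\frac12(1+u\lambda)^2$ we get

$$\int_4^\infty\frac{du}{1+u^2\lambda^2}\le\frac2{\lambda(1+4\lambda)}.$$

Integration by parts then gives

$$\int_4^\infty\frac{\log(1+u^2\lambda^2)}{u^2}\,du\le\tfrac14\log(1+16\lambda^2)+\frac{4\lambda}{1+4\lambda}\le\tfrac32\log(1+4\lambda).$$

The first claim follows from (7).

For the second, let $\pi_\sigma$ be the process multiplied by $\sigma$. Then $\tilde\pi_\sigma$ is the process with random amplitude $\sigma\tau_N$, where $\tau_j^2=(2^j-1)^2+(2^j-2)^2$. We have $\tau_1=1$, $\tau_{j+1}>2\tau_j$ and $\tau_j\le\sqrt2\,2^j$. If $\sigma$ is uniform on $[1,2]$, the amplitude has density $2^{-j}/\tau_j\le4\sqrt2/x^2$ at $x\in[\tau_j,2\tau_j]$, and zero elsewhere. For $x\ge1$ this is at most 18 times the half-Cauchy density. Thus the half-Cauchy prior dominates $\frac1{18}\int_1^2\tilde\pi_\sigma\,d\sigma$. Apply the first claim to $\sigma^2K$ for $\sigma\in[1,2]$. □

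The half-Cauchy amplitude is a standard choice (Gelman, 2006), so here the bound applies to a prior already in use.

To see the gain, take $g_t(a)=-\frac12(y_t-a)^2$, and suppose that $K$ has eigenvalues $ni^{-2\beta-1}$ with $\beta>\frac12$. Consider comparators satisfying $\sum_ii^{2\beta}\mathbf f_i^2\le n$ in its eigenbasis. With $i_0=n^{1/(2\beta+1)}$ we have $\lambda_i=(i_0/i)^{\beta+1/2}$, and both terms of Theorem 7 are $O(i_0)$.

For a fixed amplitude $\sigma$, the equality case of Theorem 7 of SRB shows that the worst-case regret over these comparators is $n/(2\sigma^2)+\frac12\log\det(I+\sigma^2K)$. This is at least of order $n^{1/(\beta+1)}$: use the first term if $\sigma^2\le n^{\beta/(\beta+1)}$, and the second otherwise.

### 5.1. Other Process Priors

Write $\|f\|_n^2=\frac1n\sum_tf(x_t)^2$.

**Theorem 8.** *Let $\pi$ be any process prior such that $-\log\pi\{\|f-f_0\|_n\le\varepsilon\}\le B\varepsilon^{-p}$ for $0<\varepsilon\le1$. If $0<p<2$, then*

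$$r(\tilde\pi,f_0)\le C_p(B+c)\,n^{p/(p+2)},$$

*with no condition on the outcomes. If $|g_t'(f_0(x_t))|\le G$ for all $t$, the regret is $O(\sqrt n\log n)$ for $p=2$ and $O(n^{1-1/p})$ for $p>2$, with constants depending on $p,B,c,G$.*

*Proof.* For $u\ge1$, restrict the integral to the ball of radius $\varepsilon=(nu^2)^{-1/(p+2)}$. This gives

$$2^{-j}F(2^j)\le(B+c/2)\,n^{p/(p+2)}\,2^{j(p-2)/(p+2)}.$$

For $p<2$, sum the geometric series in (7). Otherwise use (9), with $S\le nG^2/(2c)$ and $k=2+\lceil p^{-1}\log_2n\rceil$. □

These exponents are the known minimax exponents for classes of entropy $\varepsilon^{-p}$ with bounded outcomes (Rakhlin & Sridharan, 2014). Here they hold for each comparator separately, in the norm of the realized covariates. The hypothesis is the kind of prior mass condition used to obtain rates for well-specified random data (van der Vaart & van Zanten, 2011). For $p<2$, extrapolation carries those rates over to all sequences.

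The next result shows that the improvement over (2) can be polynomial even with bounded outcomes. A gap of this size between finite-mixture bounds and chaining bounds is familiar (Cesa-Bianchi & Lugosi, 2001; Gaillard & Gerchinovitz, 2015). The lower bound below holds for every prior on the class.

**Proposition 9.** *Let $\mathcal F$ be the class of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$, and let $g_t(a)=-\frac12(y_t-a)^2$. There is a prior $\pi$ on $\mathcal F$ with $\sup_{f_0\in\mathcal F}r(\tilde\pi,f_0)=O(n^{1/3})$ uniformly over sequences. On the other hand, for $n=4m^2$ and every prior $\pi$ on $\mathcal F$, some sequence with $y_t\in\{-1,1\}$ and some $f_0\in\mathcal F$ give $r(\pi,f_0)\ge\sqrt n/4-1/8$.*

*Proof.* The class has supremum-norm $\varepsilon$-nets of log-cardinality $O(1/\varepsilon)$ (Kolmogorov & Tikhomirov, 1959). For each $k\ge1$, give weight $2^{-k}$ to the uniform law on such a $2^{-k}$-net. Theorem 8 applies with $p=1$.

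For the lower bound, present each point $z_i=i/(2m)$, $1\le i\le2m$, exactly $2m$ times. Given $\sigma\in\{-1,1\}^m$, label $z_{2k}$ by $\sigma_k$ and $z_{2k-1}$ by $-\sigma_k$. For $f\in\mathcal F$,

$$\ell(f)+\frac n2\le\sum_{k=1}^m\sigma_k\delta_k(f),\qquad\delta_k(f)=2m\big(f(z_{2k})-f(z_{2k-1})\big)\in[-1,1].$$

Averaging over $\sigma$, we find signs for which $\mathbb E_\pi e^{\ell(f)+n/2}\le(\cosh1)^m$. Let $f_0$ interpolate the values $y_t/(4m)$ linearly, and be constant on $[0,z_1]$. Then $f_0\in\mathcal F$ and $\ell(f_0)+n/2=m-\frac18$. Since $\log\cosh1<\frac12$, the regret is at least $m/2-\frac18$. □

## 6. Generalized Linear Models

Let $\ell(\theta)=\sum_{t=1}^ng_t(\theta^Tx_t)$ on $\mathbf R^d$, with $\|x_t\|\le1$. Because a modulus may be infinite, we need a curvature bound only near the comparator. This admits Poisson regression, $g_t(a)=y_ta-e^a$, which has no global Hessian bound.

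**Theorem 10.** *Suppose that $-g_t''(a)\le c$ whenever $|a-\theta_0^Tx_t|\le1$, where $c>0$. Suppose also that, for some $\kappa>0$ and $\alpha\ge0$, we have $\pi\{\|\theta-\theta_0\|\le\varepsilon\}\ge\kappa\varepsilon^\alpha$ for $0<\varepsilon\le1$. Then for $n\ge8$,*

$$r(\tilde\pi,\theta_0)\le\frac\alpha2\log n+\alpha(\log\log n+6)+2\log\frac1\kappa+\frac c4+1.$$

*Proof.* Condition (5) holds with $\omega(v)=\frac12cn\|v\|^2$ for $\|v\|\le1$ and $\omega(v)=\infty$ otherwise. In particular, $S<\infty$. Restricting to the ball of radius $2^{-j-1}n^{-1/2}$ gives

$$F(2^j)\le\frac\alpha2\log n+\alpha(j+1)\log2+\log\frac1\kappa+\frac c8.$$

Apply (8) with $k=\lceil\log_2\log n\rceil\ge2$. We have $(k+1)\log2\le\log\log n+2\log2$, and

$$3\sum_{j>k}2^{-j}\le\min\Big(\frac34,\frac3{\log n}\Big),\qquad3\sum_{j>k}(j+1)2^{-j}\le\frac{15}4.$$

Since $2\log2+\frac32+\frac{15}4\log2<6$, the claim follows. □

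### 6.1. Discussion

The prior need not have a density. It may be carried by sparse vectors, a curved submanifold or a fractal, and $\theta_0$ may lie on the edge of its support.

For example, let $\pi$ be uniform on $[0,1]^d$ and let $\theta_0=0$. Take $g_t(a)=-\frac12(1+a)^2$, and let $x_t$ cycle through the coordinate vectors, with $d$ dividing $n$. Then $\ell(\theta)-\ell(0)\le-\frac nd\sum_i\theta_i$. Both $r(\pi,0)$ and the bound (2) are therefore at least $d\log(n/d)$. Theorem 10 gives $(\frac d2+o(1))\log n$ for $\tilde\pi$, uniformly over the cube and over all real outcomes. The coefficient is optimal, since $R^*_{(n/d)I}([0,1]^d)=d\log\big(1+\sqrt{n/(2\pi d)}\big)$.

## 7. Conclusions

Extrapolating between two draws removes the score from the Laplace regret bound for every prior, at a cost of at most $\log2$. What remains is controlled by the prior mass of balls around the comparator. In the Gaussian location model, this bound describes all attainable regret guarantees up to universal constants.

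The guarantee concerns $\tilde\pi$, and Proposition 9 shows that it cannot hold for $\pi$ in general. We have not determined the best constant in (7), which lies between $2/3$ and $3$. Nor have we addressed the cost of computing the posterior.

## References

Anonymous. On Sequential Regret Bounds for Bayesian Model Averaging. Manuscript submitted to ICML.

Audibert, J.-Y. and Bousquet, O. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8, 2007.

Cesa-Bianchi, N. and Lugosi, G. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43, 2001.

Gaillard, P. and Gerchinovitz, S. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

Gelman, A. Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis*, 1, 2006.

Goodman, J. and Weare, J. Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science*, 5, 2010.

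Huggins, J. H. and Tenenbaum, J. B. Risk and regret of hierarchical Bayesian learners. In *ICML*, 2015.

Kakade, S. M. and Ng, A. Y. Online bounds for Bayesian algorithms. In *NIPS*, 2004.

Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17, 2011.

Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

Opper, M. and Haussler, D. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

Rakhlin, A. and Sridharan, K. Online non-parametric regression. In *COLT*, 2014.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

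Seeger, M. W., Kakade, S. M., and Foster, D. P. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54, 2008.

Shtarkov, Y. M. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

Takeuchi, J. and Barron, A. R. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

Talagrand, M. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

van der Vaart, A. and van Zanten, H. Information rates of nonparametric Gaussian process methods. *JMLR*, 12, 2011.

Wu, C., Heidari, M., Grama, A., and Szpankowski, W. Precise regret bounds for log-loss via a truncated Bayesian algorithm. In *NeurIPS*, 2022.

## A. Proof of Lemma 6 (Choice of Prior)

We use the majorizing measure theorem (Talagrand, 1987). It states that there is a universal $C_1$ such that every nonempty compact $T\subset\mathbf R^d$ carries a probability measure $\nu$ with

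$$\sup_{\theta\in T}\int_0^\infty\sqrt{-\log\nu(B(\theta,\varepsilon))}\,d\varepsilon\le C_1\,\mathbb E\sup_{\theta\in T}\xi^T\theta.$$

Here $\xi$ is a standard Gaussian vector and $B(\theta,\varepsilon)$ is a closed Euclidean ball. The decomposition into a global cover and local widths follows Mourtada (2023).

*Proof.* By a linear change of variables, assume $J=I$. Put $R=R_I^*(A)$ and $W=e^R\ge1$.

Suppose that $\theta_1,\dots,\theta_M\in A$ have pairwise distances at least $\rho$. Under $\mathcal N(\theta_i,I)$, a union bound shows that the Voronoi cell of $\theta_i$ has probability at least $1-Me^{-\rho^2/8}$. Integrating over the cells gives

$$W\ge M\big(1-Me^{-\rho^2/8}\big).\tag{13}$$

Set $\rho^2=8\log(8W)$. If there were $M=\lceil3W\rceil\le4W$ such points, (13) would give $W\ge3W/2$. Hence a maximal $\rho$-separated subset of $A$ has $M<3W$ points, and the compact sets $A_i=A\cap B(\theta_i,\rho)$ cover $A$.

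Taking likelihood ratios with respect to $\mathcal N(\theta_i,I)$,

$$W\ge\mathbb E\exp\sup_{\theta\in A_i}\Big(\xi^T(\theta-\theta_i)-\tfrac12\|\theta-\theta_i\|^2\Big).$$

Jensen's inequality then gives

$$\mathbb E\sup_{\theta\in A_i}\xi^T\theta\le R+\rho^2/2=5R+4\log8.$$

Let $\nu_i$ be the measure on $A_i$ given by the majorizing measure theorem, and put $\mu=\frac1M\sum_i\nu_i$. For $\theta_0\in A_i$, the function $H$ of $\mu$ satisfies $(H(\varepsilon)-\log M)_+\le-\log\nu_i(B(\theta_0,\varepsilon))$. Corollary 2 with $h=\log M$ yields

$$\Gamma_I(\mu,\theta_0)\le\tfrac32(R+\log3)+17C_1(5R+4\log8).\qquad\square$$
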